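# A Short Proof of the Convergence of Cyclic and Almost-Cyclic Learning with Momentum

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Wang, Yang, and Wu proved that backpropagation with momentum, run through the samples in a fixed or a reshuffled order, drives the gradient of the error to zero. They also proved that the weights converge if no coordinate projection of the stationary set contains an interval. We give a short proof of both statements in their full generality. Two observations remove the longest steps of the known arguments. First, applying the update rule twice turns a training cycle into a gradient step with a summable error, so there is no momentum recursion to solve. Second, the inequality $a^2-b^2\le 2a(a-b)$ bounds the squared gradient norm by the tail of a convergent series. This replaces the usual analysis of excursions between two thresholds and needs no second derivatives. The proof uses only elementary calculus and covers all sample orders at once.**

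*Index Terms—* **Backpropagation, convergence, incremental gradient method, momentum, random reshuffling, telescoping series.**

## I. Introduction

A feedforward network is often trained one sample at a time, in cycles that visit every sample once. The training is called cyclic if all cycles use the same order, and almost-cyclic if the order is redrawn for each cycle. In optimization these schemes are known as the incremental gradient method and random reshuffling. An update that helps one sample may increase the total error, and so may a momentum term. Convergence therefore does not follow from monotonicity.

Wang, Yang, and Wu [1] treat both schemes for networks with one hidden layer. Their main theorem asserts weak convergence, meaning that the gradient tends to zero, and under one more assumption strong convergence, meaning that the weights have a limit. The proof uses seven lemmas and estimates the two layers of weights separately.

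Some of that length can be removed by known methods. Mangasarian and Solodov [2] regard backpropagation, including a version with momentum, as a perturbed gradient method for a finite sum. Bertsekas and Tsitsiklis [3] take the same view of incremental methods, and we adopt it here. Three tasks then remain. One must bound the perturbation in a cycle. One must pass from $\sum_m\eta_ma_m^2<\infty$ to $a_m\to0$, where $\eta_m$ is the learning rate and $a_m$ is the gradient norm. Finally, one must show that the weights converge.

The second task is the delicate one, because summability by itself gives only $\liminf a_m=0$. The standard solution is an excursion argument [3]. It supposes that $a_m$ does not tend to zero, chooses two thresholds, and constructs interlaced index sequences marking the passages between them. It then estimates the learning rates accumulated during each passage and reaches a contradiction. This is the method of [1, Lemma 4.2], of Orabona's simplification [4] of [3], of the unified theorem of Li and Milzarek [5], and of the analysis of reshuffling by Li, Milzarek, and Qiu [6, Proposition 3.3].

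More recent papers address other variants of the algorithm. Qiu, Ma, and Milzarek [7] handle constant momentum and nonincreasing learning rates by means of auxiliary iterates and a Lyapunov sequence. Mordukhovich and Pérez-Aros [8] study inexact proximal reshuffling and obtain stationarity from a separate lemma on subsequences.

The closest precedent for our argument is due to Bottou [9]; see also Bottou, Curtis, and Nocedal [10, Corollary 4.12]. For stochastic gradient descent, they avoid excursions by summing the increments of the squared gradient norm. They estimate these increments by a Taylor expansion, which requires derivatives that the activation functions of [1] need not have. In continuous time, differentiating a power of a function is a familiar device in connection with Barbălat's lemma [11], [12].

We know of no later proof of exactly the theorem of [1]. We therefore compare our proof with the shortest one we can assemble from the works above, as well as with [1]. The differences are as follows.

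1) *The error in a cycle is bounded without solving a recursion.*

In [1, (45)] the momentum is expanded into a geometric sum. Even without momentum, [6, Lemma 3.1] and [8, Lemma 3.4], which allow unbounded iterates, solve an inequality for the drift within a cycle under a restriction on the learning rate. We use the boundedness already assumed in [1] to get a crude bound on every increment, and substitute that bound once into the update rule. No induction is needed, and neither coefficient has to be small.

2) *One chain of inequalities replaces the excursion argument.*

Since $\liminf a_m=0$, it is enough to control the *decreases* of $a_m^2$. These are bounded by $2a_m(a_m-a_{m+1})$, which a Lipschitz gradient suffices to estimate. This is inequality (12) below. It needs neither the thresholds and index sequences of [1], [3]–[6] nor the additional smoothness of [9], [10].

3) *The same lines give slightly more than the theorem.*

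They bound the gradient at the start of every cycle, and they show that the restart of the momentum used in [1] can be dropped.

For the third task we claim no new idea. Our argument is the one-dimensional form of Ostrowski's observation on sequences with vanishing increments [13], which also underlies [1, Lemma 4.3]. It takes a few lines and is included in full. None of the cited results is used in the proof.

Section II describes the algorithms, and Section III states the theorem. Section IV contains the proofs, and Section V concludes.

## II. Cyclic and Almost-Cyclic Learning with Momentum

The network has $p$ inputs, $n$ hidden units with activation $g:\mathbb R\to\mathbb R$, and one output unit with activation $f:\mathbb R\to\mathbb R$. Hidden unit $i$ has incoming weights $\mathbf v_i\in\mathbb R^p$ and outgoing weight $u_i\in\mathbb R$. All weights are collected in $\mathbf w\in\mathbb R^{n(p+1)}$. For samples $(\mathbf x^j,t^j)\in\mathbb R^p\times\mathbb R$, $0\le j<J$, put

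$$
h_j=\sum_{i=1}^n u_i\,g(\mathbf v_i\cdot\mathbf x^j),\qquad
E_j(\mathbf w)=\tfrac12\bigl(f(h_j)-t^j\bigr)^2,\qquad
E=\sum_{j=0}^{J-1}E_j. \tag{1}
$$

By the chain rule, the gradient $\nabla E_j$ has the components

$$
\begin{aligned}
\partial_{u_i}E_j&=\bigl(f(h_j)-t^j\bigr)f'(h_j)\,g(\mathbf v_i\cdot\mathbf x^j),\\
\nabla_{\mathbf v_i}E_j&=\bigl(f(h_j)-t^j\bigr)f'(h_j)\,u_i\,g'(\mathbf v_i\cdot\mathbf x^j)\,\mathbf x^j.
\end{aligned} \tag{2}
$$

Cycle $m=0,1,\dots$ presents the samples, each input with its own target, in the order given by a permutation $\pi_m$ of $\{0,\dots,J-1\}$. It uses a learning rate $\eta_m$ and a momentum coefficient $\mu_m$. The initial weight $\mathbf w^0$ is arbitrary, and for $k=mJ+j$ with $0\le j<J$ the update is

$$
\mathbf w^{k+1}-\mathbf w^k=-\eta_m\nabla E_{\pi_m(j)}(\mathbf w^k)+\mu_m\mathbf q^k, \tag{3}
$$

where

$$
\mathbf q^k=\begin{cases}\mathbf 0,&j=0,\\ \mathbf w^k-\mathbf w^{k-1},&1\le j<J.\end{cases} \tag{4}
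$$

The case $j=0$ in (4) is the restart of the momentum.

*Remark:* Taking every $\pi_m$ to be the identity gives cyclic learning [1, (9), (10)]. Drawing the $\pi_m$ at random gives almost-cyclic learning [1, (15), (16)]. We allow any sequence of permutations, so the results hold for every realization that satisfies the assumptions.

## III. Main Results

Throughout, $\|\cdot\|$ is the Euclidean norm. The assumptions are those of [1]:

- (A1) $f'$ and $g'$ are locally Lipschitz;
- (A2) $\eta_m>0$, $\sum_m\eta_m=\infty$, and $\sum_m\eta_m^2<\infty$;
- (A3) $\mu_m\ge0$ and $\sum_m\mu_m^2<\infty$;
- (A4) all $\mathbf w^k$ lie in a bounded region $\Omega\subset\mathbb R^{n(p+1)}$;
- (A5) for each coordinate $s$, the projection $\Omega_{0,s}=\{w_s:\mathbf w\in\Omega_0\}$ of the set $\Omega_0=\{\mathbf w\in\Omega:\nabla E(\mathbf w)=\mathbf 0\}$ has empty interior in $\mathbb R$.

In statements involving $\Omega_0$, the region $\Omega$ is understood to contain the accumulation points of $\{\mathbf w^k\}$, as it does when it is closed.

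**Theorem 3.1 (Wang, Yang, and Wu [1]):** Let $\{\mathbf w^k\}$ be generated by (3) and (4), with any initial weight and any permutations. Under (A1)–(A4),

$$
\lim_{k\to\infty}\|\nabla E(\mathbf w^k)\|=0. \tag{5}
$$

If (A5) holds as well, then

$$
\lim_{k\to\infty}\mathbf w^k=\mathbf w^*\quad\text{for some }\mathbf w^*\in\Omega_0. \tag{6}
$$

The convention on $\Omega$ plays no role in (5). It is used tacitly in [1], where the proof of strong convergence begins by placing an accumulation point in $\Omega_0$. It loses no generality, because (6) itself implies it.

Nor can it be omitted. Take $p=n=J=1$, $g\equiv1$, $f$ the identity, and $t^0=0$, so that $E=u_1^2/2$. With $\eta_m=1/(m+2)$, $\mu_m=0$, and $\mathbf w^0=(1,0)$, we get $\mathbf w^k=(1/(k+1),0)$. These points lie in the open region $(0,2)\times(-1,1)$, for which $\Omega_0$ is empty.

The proof of the theorem has two by-products.

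**Corollary 3.2:** Assume (A1)–(A4), and let $L$ be a Lipschitz constant of $\nabla E$ on a closed ball containing $\Omega$. Then $E(\mathbf w^{mJ})$ has a limit $E_*$, and there is a constant $C'$ such that, for all $m$,

$$
\|\nabla E(\mathbf w^{mJ})\|^2\le 2L\bigl(E(\mathbf w^{mJ})-E_*\bigr)+C'\sum_{i\ge m}(\eta_i^2+\mu_i^2). \tag{7}
$$

Moreover, this statement and Theorem 3.1 remain true without the restart, that is, with $\mathbf q^0=\mathbf 0$ and $\mathbf q^k=\mathbf w^k-\mathbf w^{k-1}$ for all $k\ge1$.

## IV. Proofs

Section IV-A is the complete proof of Theorem 3.1 for both learning schemes. Section IV-B proves the corollary.

### A. Convergence Analysis for Cyclic and Almost-Cyclic Learning

Fix a closed ball $B\supset\Omega$. By (A1), the functions $f,g,f',g'$ are Lipschitz on bounded sets. Sums, products, and compositions preserve this property, so (2) shows that each $\nabla E_j$ is Lipschitz, and hence bounded, on $B$. If $L$ is a Lipschitz constant of $\nabla E$ on $B$, the mean value theorem gives

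$$
|E(\mathbf w')-E(\mathbf w)-\nabla E(\mathbf w)\cdot(\mathbf w'-\mathbf w)|\le L\|\mathbf w'-\mathbf w\|^2,\qquad \mathbf w,\mathbf w'\in B. \tag{8}
$$

Write

$$
\mathbf z^m=\mathbf w^{mJ},\qquad a_m=\|\nabla E(\mathbf z^m)\|,\qquad \rho_m=\eta_m+\mu_m.
$$

The sequence $\{a_m\}$ is bounded, and $\sum_m\rho_m^2<\infty$ by (A2) and (A3). The symbol $O(r)$ denotes a scalar or vector whose norm is at most a constant times $r$. The constant depends only on $B$, the network, and the training set.

**Lemma 4.1:** For every $m\ge0$,

$$
\mathbf w^k-\mathbf z^m=O(\rho_m),\qquad mJ\le k\le(m+1)J, \tag{9}
$$

$$
\mathbf z^{m+1}-\mathbf z^m=-\eta_m\nabla E(\mathbf z^m)+O(\rho_m^2). \tag{10}
$$

*Proof:* The gradient in (3) is bounded, and $\|\mathbf q^k\|$ is at most the diameter of $B$. Hence each of the $J$ increments of cycle $m$ is $O(\eta_m+\mu_m)$. This proves (9). It also gives $\mathbf q^k=O(\rho_m)$ for $k=mJ+j$, $0\le j<J$, because $\mathbf q^k$ is either zero or an increment of the same cycle.

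Substitute these two bounds into (3). Since each $\nabla E_j$ is Lipschitz on $B$,

$$
\mathbf w^{k+1}-\mathbf w^k=-\eta_m\nabla E_{\pi_m(j)}(\mathbf z^m)+O(\eta_m\rho_m)+O(\mu_m\rho_m).
$$

As $\pi_m$ is a permutation, summing over $j$ gives (10). ∎

*Proof of (5):* Apply (8) to $\mathbf z^m$ and $\mathbf z^{m+1}$. By (9), (10), and the boundedness of $a_m$,

$$
\eta_ma_m^2=E(\mathbf z^m)-E(\mathbf z^{m+1})+O(\rho_m^2). \tag{11}
$$

Summing and using $E\ge0$, we obtain $\sum_m\eta_ma_m^2<\infty$. Since $\sum_m\eta_m=\infty$, it follows that $\liminf a_m=0$.

Next use, in turn, $(a_m-a_{m+1})^2\ge0$, the Lipschitz bound on $\nabla E$, and (10). For a constant $C$ independent of $m$,

$$
a_m^2-a_{m+1}^2\;\le\;2a_m(a_m-a_{m+1})\;\le\;2La_m\|\mathbf z^{m+1}-\mathbf z^m\|\;\le\;2L\eta_ma_m^2+C\rho_m^2. \tag{12}
$$

Sum (12) over the indices $m,\dots,l-1$, and let $l\to\infty$ along a subsequence on which $a_l\to0$. This gives

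$$
a_m^2\le\sum_{i\ge m}\bigl(2L\eta_ia_i^2+C\rho_i^2\bigr). \tag{13}
$$

The right side is the tail of a convergent series, so $a_m\to0$. Finally, (9) gives $\|\nabla E(\mathbf w^k)\|\le a_m+O(\rho_m)$ for $m=\lfloor k/J\rfloor$, which proves (5). ∎

*Proof of (6):* By (5) and the continuity of $\nabla E$, every accumulation point of $\{\mathbf w^k\}$ lies in $\Omega_0$. By (9), $\mathbf w^{k+1}-\mathbf w^k\to\mathbf 0$.

Fix a coordinate $s$, and let $c$ lie in the open interval $I_s=(\liminf_k w_s^k,\ \limsup_k w_s^k)$. Then $w_s^k\le c<w_s^{k+1}$ for infinitely many $k$. Along these indices $w_s^k\to c$, and by (A4) the vectors $\mathbf w^k$ have a convergent subsequence. Its limit lies in $\Omega_0$ and has $s$th coordinate $c$.

Thus $I_s\subset\Omega_{0,s}$, and (A5) forces $I_s$ to be empty. Every coordinate of the bounded sequence $\{\mathbf w^k\}$ therefore converges, and the limit lies in $\Omega_0$. This completes the proof of Theorem 3.1. ∎

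### B. The Gradient Bound and Learning Without Restart

*Proof of Corollary 3.2:* By (11) and $\sum_m\eta_ma_m^2<\infty$, the increments of $E(\mathbf z^m)$ are absolutely summable. Hence $E_*$ exists, and

$$
\sum_{i\ge m}\eta_ia_i^2=E(\mathbf z^m)-E_*+O\Bigl(\sum_{i\ge m}\rho_i^2\Bigr).
$$

Inserting this into (13) and using $\rho_i^2\le2(\eta_i^2+\mu_i^2)$ proves (7).

Now drop the restart. Every increment of cycle $m$ is still $O(\rho_m)$, so (9) holds. The only change in Lemma 4.1 is that, for $m\ge1$, the vector $\mathbf q^{mJ}$ is an increment of cycle $m-1$. This adds a term $O(\mu_m\rho_{m-1})$ to (10), (11), and (12). These terms are summable, since $2\mu_m\rho_{m-1}\le\mu_m^2+\rho_{m-1}^2$. The proofs of (5), (6), and the existence of $E_*$ therefore apply as before.

It remains to check (7) without the restart. The terms added to (11) and (12) arise from the one in (10) by multiplication with $\nabla E(\mathbf z^m)$ or $a_m$. For cycles $i>m$, their sum is $O(\sum_{i\ge m}\rho_i^2)$, as (7) requires. For cycle $m$ itself, they are $O(\mu_ma_m)$. Writing $T_m=\sum_{i\ge m}\rho_i^2$, the argument above thus gives

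$$
a_m^2\le 2L\bigl(E(\mathbf z^m)-E_*\bigr)+O(T_m)+O(\mu_m\rho_{m-1}),\qquad m\ge1.
$$

Both error terms are $O(T_{m-1})$. So, in the case without restart, the bound (7) in Corollary 3.2 is to be read for $m\ge1$ with its sum starting at $i=m-1$, which accounts for the momentum inherited from the previous cycle. We claim it only in that form. ∎

## V. Conclusion

The convergence theorem of Wang, Yang, and Wu follows from one estimate for a training cycle, two telescoping sums, and a short argument on each coordinate. The first sum, taken over the error, gives $\sum_m\eta_ma_m^2<\infty$. The second, taken over the squared gradient norm, gives $a_m\to0$ directly. The network enters only through the facts that the sample gradients are Lipschitz on bounded sets and the error is bounded below. The same proof therefore applies to deeper networks and to other losses with these properties.
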